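# Worst-Case Running Time of Swing Dynamics for Optimal Load Control

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhao, Topcu and Low showed that linearized swing dynamics under frequency-based load control form a primal-dual algorithm, which converges when every bus is damped. We determine its worst-case running time when $n$ of the $N$ buses are *passive*, with neither damping nor controllable load. Time is measured by the half-life of the distance of frequencies and branch flows from equilibrium. With bounded parameters it is polynomial in $N$ for $n\le1$. For convergent networks with unit inertias, integer line parameters and bounded weighted degree, the worst half-life is $2^{\Theta(n^2)}$, up to a polynomial in $N$. If the line parameters come from a loaded operating point, with identical lines and injections that are multiples of $1/4$, the worst finite half-life is $2^{2^{\Theta(N)}}$, and two passive buses suffice. No bounded load controller avoids delays of these orders. Both constructions use finely tuned parameters. After a random perturbation of size $\rho$ in the passive inertias, a fixed network has half-life $O(\rho^{-2(n-1)})$ in probability, and this exponent is attained. We also obtain unweighted trees with distinct Laplacian eigenvalues only $2^{-\Omega(N^2)}$ apart.

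## I. Introduction

After a disturbance in generation, a power network must rebalance supply and demand and resynchronize its bus frequencies. Zhao, Topcu and Low [1] showed that loads can do both at minimum disutility using local frequency measurements alone. Their control law and the swing equations together form a primal-dual algorithm for an *optimal load control (OLC)* problem. The analysis in [1], and in its extension [2], uses positive damping at every bus. The test system in [1], however, has twelve undamped buses, one of them without controllable load, and it settles within seconds. How far can the damping assumption be relaxed before the algorithm becomes slow?

Earlier work explains when such dynamics converge. Holding and Lestas [3] characterized the limiting oscillations of smooth saddle point dynamics. Koerts *et al.* [4] related the convergence of partially damped networks to observability and to graph coloring conditions. The quantitative lower bounds that we know of are singly exponential. Becker and Menegaki [5] found exponentially small spectral gaps in oscillator networks with impurities or disorder. Pasqualetti *et al.* [6] proved exponential lower bounds on the energy needed to control a network from a few nodes.

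In this paper, we show that the worst case is much slower than exponential, and we prove matching upper bounds. We treat three descriptions of a network: integer line parameters, nominal injections of bounded precision, and arbitrary parameters with randomly perturbed inertias. The last is a smoothed analysis in the sense of Spielman and Teng [7]. All results concern the linearized lossless model of [1].

Our first construction also bears on eigenvalue separation. Abrams *et al.* [8] constructed $N\times N$ matrices with bounded integer entries and eigenvalue gaps $2^{-\Omega(N^2)}$. Their matrices are not symmetric. We obtain gaps of this order for Laplacians of trees of maximum degree three.

Section II states the model, and Section III presents the results. Section IV proves the general bounds, Section V constructs the slow networks, and Section VI concludes.

## II. Problem formulation

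Let $|\cdot|$ denote the Euclidean norm and $e_j$ the $j$th coordinate vector. Constants in $O(\cdot)$ and $\Omega(\cdot)$ below are absolute.

### A. Transmission network model

The network is a connected graph on $N\ge2$ buses with incidence matrix $C$. We use the model of [1], with the nominal frequency normalized to one. After a step $P^m$ in generation, the frequency deviations $\omega$ and branch flow deviations $P$ obey

$$M_j\dot\omega_j=P_j^m-g_j(\omega_j)-(CP)_j,\qquad \dot P=BC^T\omega. \tag{1}$$

Here $M=\mathrm{diag}(M_j)$ contains the inertias. The line parameters in $B=\mathrm{diag}(B_{ij})$ depend on the voltages, reactances and nominal angles through

$$B_{ij}=\frac{|V_i||V_j|}{x_{ij}}\cos(\theta_i^0-\theta_j^0). \tag{2}$$

The response of bus $j$ is

$$g_j(\omega_j)=D_j\omega_j+\sum_{l\in\mathcal L(j)}\big[(c_l')^{-1}(\omega_j)\big]_{\underline d_l}^{\overline d_l},$$

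where $D_j$ is its damping and $c_l$ is the strictly convex disutility of controllable load $l$. Let $L=CBC^T$. We assume the following throughout.

**A0:** For some $\Delta\ge2$, all lines and buses satisfy $B_{ij}\ge1/2$, $\sum_iB_{ij}\le\Delta$ and $1\le M_j\le\Delta$.

**A1:** For some $\alpha\ge1$, every bus is either *damped* or *passive*. At a damped bus, $D_j\ge1/\alpha$ and $g_j$ is $\alpha$-Lipschitz. At a passive bus, $g_j\equiv0$. At least one bus is damped.

The Lipschitz property follows, for suitable $\alpha$, from condition C1 of [1]. Let $\mathcal R$ be the set of damped buses, $\mathcal U$ the set of passive buses, and $n=|\mathcal U|$. We write $X\lesssim Y$ if $X\le(N\Delta)^cY$ for an absolute constant $c$.

### B. Running time

The equation $\sum_jg_j(\omega^*)=\sum_jP_j^m$ has a unique solution $\omega^*$, and the loads at this frequency solve *OLC*. Each trajectory has a unique flow $P^*$ with

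$$CP^*=P^m-g(\omega^*),\qquad P(0)-P^*\in\mathrm{range}(BC^T).$$

The point $(\omega^*,P^*)$ is the only equilibrium that the trajectory can approach. We measure the distance to it with the Lyapunov function of [1]:

$$E(t)^2=\sum_jM_j(\omega_j(t)-\omega^*)^2+\sum_{(i,j)}\frac{(P_{ij}(t)-P_{ij}^*)^2}{B_{ij}}.$$

The *half-life* $\tau\in(0,\infty]$ is the infimum of the times $t$ such that $E(t)\le E(0)/2$ for all steps and initial states. If $\tau<\infty$, every trajectory converges exponentially.

We also use the margin in the Hautus observability test,

$$\sigma=\min\{|(L-\lambda M)u|:\ \lambda\in\mathbb R,\ |u|=1,\ u_j=0\text{ for }j\in\mathcal R\},$$

with $\sigma=1$ if $n=0$.

## III. Running time of the primal-dual solution

### A. Key results

The first theorem reduces the nonlinear dynamics to the number $\sigma$, which does not depend on the disutilities.

**Theorem 1.** If $\sigma=0$, some trajectory does not converge and $\tau=\infty$. Otherwise

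$$\sigma^{-1}\lesssim\tau\lesssim\alpha\,\sigma^{-2}.$$

In particular, $\tau\lesssim\alpha$ if $n\le1$.

**Theorem 2.** Consider networks with $M_j=1$ and integer $B_{ij}$.

1) If $n\ge1$ and $\tau<\infty$, then $\tau\le\alpha N^{O(1)}\Delta^{O(n^2)}$.
2) There are absolute constants $c>0$ and $n_0$ with the following property. For all integers $\Delta\ge3$ and $N>n\ge n_0$, some tree satisfies $\Delta^{cn^2}\le\tau<\infty$ for all responses allowed by A1. For $\Delta=3$ all its lines have $B_{ij}=1$.

Call a network *uniform* if $M_j=1$ at every bus, and $|V_i||V_j|/x_{ij}=1$ and $|\theta_i^0-\theta_j^0|\le\pi/3$ on every line. Its nominal injections are $P_j^0=\sum_{i\sim j}\sin(\theta_j^0-\theta_i^0)$.

**Theorem 3.** Consider uniform networks whose nominal injections are multiples of $1/4$.

1) If $\tau<\infty$, then $\tau\le\alpha\,2^{2^{O(N)}}$.
2) For every $N$ divisible by four, there is such a network with maximum degree three and exactly two passive buses for which
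$$\tfrac14\,2^{2^{N/4}}\le\tau<\infty$$
for all responses allowed by A1.

**Theorem 4.** Let $n\ge2$ and $0<\rho\le1$. Replace $M_j$ by $M_j+\delta_j$ at each passive bus.

1) Let the $\delta_j$ be independent and uniform on $[0,\rho]$, and let $0<\varepsilon<1$. For every network, with probability at least $1-\varepsilon$,
$$\tau\le\alpha\,(N\Delta)^{O(n)}(\varepsilon\rho)^{-2(n-1)}.$$
2) There is a network with $N=n+1$, independent of $\rho$, in which every $\delta\in[0,\rho]^n$ gives
$$\tau\ge\frac1{2\alpha}(4N\rho)^{-2(n-1)}.$$

The next statement allows any control law, including a centralized one that knows the disturbance.

**Theorem 5.** Let $M_j=1$, $n\ge1$ and $\sigma>0$. There is a passive bus $j$ with the following property. Start from rest with $P^m=e_j$. Replace the controllable loads by any measurable signal $d(t)$ supported on $\mathcal R$, with $|P^m-d(t)|\le A$. Then every interval of length $5N$ in $[0,(4\sqrt n\,A\sigma)^{-1/2}]$ contains a time at which

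$$\sum_{(i,k)}B_{ik}(\omega_i-\omega_k)^2\ge\frac1{4n}.$$

### B. Implications

1) *One passive bus versus two.* With bounded $\alpha$ and $\Delta$, convergence in polynomial time survives one passive bus in every network. With two, a convergent network can need doubly exponential time.

2) *A threshold for integer parameters.* Fix $\alpha$ and $\Delta\ge3$. All convergent networks in the class of Theorem 2 have polynomial half-life if and only if $n=O(\sqrt{\log N})$.

3) *The operating point matters.* The model in [1] keeps the cosine in (2), which the standard DC approximation replaces by one. For uniform networks of bounded degree with two passive buses, this factor changes the worst finite half-life from polynomial to doubly exponential.

4) *Communication does not help.* Our examples for Theorems 2 and 3 have $\sigma\le\Delta^{-\Omega(n^2)}$ and $\sigma\le2^{1-2^{N/4}}$, respectively. By Theorem 5, no controller with bounded loads can resynchronize them quickly after a unit step.

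5) *What is slow.* The lower bounds concern frequencies and flows. By (5) below, the time-averaged squared load error decays like $1/t$ whatever the value of $\sigma$. Nearly optimal loads therefore do not certify that the network has resynchronized.

## IV. Convergence analysis

### A. Proof of Theorem 1

We have $\|L\|\le2\Delta$. If a unit vector $u$ has a nonnegative entry and a nonpositive entry, two of its entries differ by at least $N^{-1/2}$. The Cauchy–Schwarz inequality along a path between them gives

$$u^TLu\ge1/(2N^2). \tag{3}$$

Let $S=(M^{-1/2}LM^{-1/2})^{1/2}$. Then $\|S\|\lesssim1$, and by (3) its nonzero eigenvalues are $\gtrsim1$.

Put $v_j=\omega_j-\omega^*$ and $f_j=g_j(\omega_j)-g_j(\omega^*)$. Write $P-P^*=BC^T\theta$ with $\dot\theta=v$. Define

$$x=M^{1/2}v,\qquad h=SM^{1/2}\theta,\qquad z=x+\mathbf ih.$$

Then $|z|=E$, and (1) becomes

$$\dot z=\mathbf iSz-M^{-1/2}f. \tag{4}$$

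Hence $\frac d{dt}E^2=-2v^Tf$. By A1, $v^Tf$ is at least each of $|f|^2/\alpha$ and $|v_{\mathcal R}|^2/\alpha$. Thus $E$ is nonincreasing and

$$\int_0^\infty|f|^2dt\le\frac\alpha2E(0)^2,\qquad\int_0^\infty|v_{\mathcal R}|^2dt\le\frac\alpha2E(0)^2. \tag{5}$$

*Lower bound.* Let $x_0$ be a real unit vector supported on $\mathcal U$, and let $\lambda>0$. Start at $z(0)=x_0$ and put $\zeta=x_0^Tz$. Since $f$ vanishes on $\mathcal U$,

$$|\dot\zeta-\mathbf i\sqrt\lambda\,\zeta|\le|(S-\sqrt\lambda)x_0|\le\lambda^{-1/2}|(S^2-\lambda)x_0|.$$

As $E\ge|\zeta|$ and $\zeta(0)=1$, it follows that

$$\tau\ge\frac{\sqrt\lambda}{2|(S^2-\lambda)x_0|}. \tag{6}$$

Take $x_0$ proportional to $M^{1/2}u$, where $u$ attains $\sigma$. Take $\lambda=|Sx_0|^2$, which minimizes the denominator. Then $|(S^2-\lambda)x_0|\le\sigma$, and $\lambda\gtrsim1$ by (3). This proves $\tau\gtrsim\sigma^{-1}$. If $\sigma=0$, then $|\zeta|\equiv1$ and the trajectory does not converge.

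For $n=0$, take instead $z(0)=\mathbf ih_0$ with a unit vector $h_0\in\mathrm{range}(S)$. Then $|\dot h|\le\|S\|$ gives $\tau\gtrsim1$.

*Upper bound.* We adapt the cutoff argument of Burq and Zworski [9] and Miller [10]. For real $\mu$ and complex vectors $x$ and $h\in\mathrm{range}(S)$, put $a=\mathbf i\mu x+Sh$ and $b=\mathbf i\mu h-Sx$. We claim that

$$|x|+|h|\lesssim\sigma^{-1}(|a|+|b|+|x_{\mathcal R}|). \tag{7}$$

Note that $\sigma\lesssim1$. If $|\mu|>\|S\|+1$, then $|(x,h)|\le|(a,b)|$ and (7) follows. Otherwise use the identity $(S^2-\mu^2)x=\mathbf i\mu a-Sb$. Splitting $x=x_{\mathcal U}+x_{\mathcal R}$ gives

$$\sigma|x_{\mathcal U}|\lesssim|(S^2-\mu^2)x_{\mathcal U}|\lesssim|a|+|b|+|x_{\mathcal R}|.$$

Also $|h|\lesssim|Sh|\lesssim|a|+|x|$. This proves (7).

Now suppose a trajectory has $E(T)>E(0)/2$ with $T\ge1$. Let $\chi(t)=\sin(\pi t/T)$ on $[0,T]$, and zero elsewhere. Apply (7) to the Fourier transforms of $\chi x$ and $\chi h$. By (4), the corresponding $a$ and $b$ are the transforms of $\dot\chi x-\chi M^{-1/2}f$ and $\dot\chi h$. Plancherel's theorem and (5) give

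$$\frac T8E(0)^2\le\int\chi^2E^2\,dt\lesssim\sigma^{-2}\Big(\frac1T+\alpha\Big)E(0)^2.$$

Thus $T\lesssim\alpha\sigma^{-2}$.

Finally, if $n=1$, the row of $L-\lambda M$ at a neighbor of the passive bus shows that $\sigma\ge1/2$. ∎

**Remark 1.** Give each passive bus a damping in $(0,\epsilon]$, so that all buses are damped as in [1]. This adds at most $\epsilon$ to the bound on $|\dot\zeta-\mathbf i\sqrt\lambda\zeta|$. For small enough $\epsilon$, the lower bounds in Theorems 2 and 3 therefore persist within a factor of two.

### B. Proof of Theorem 2, part 1

Let $L_0=L_{\mathcal{UU}}$ and $L_1=L_{\mathcal{RU}}$. Since $\sigma>0$, no eigenvector of $L_0$ lies in $\ker L_1$. By the Kalman rank condition, there are $n$ independent rows among those of $L_1L_0^k$, $0\le k<n$. They form an integer matrix $K$ with $|\det K|\ge1$ and row norms at most $(2\Delta)^n$. By Hadamard's inequality, the columns of $K^{-1}$ have norm at most $(2\Delta)^{n(n-1)}$.

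Let $(u,\lambda)$ attain $\sigma$, and regard $u$ as a vector on $\mathcal U$. Then $0\le\lambda\le2\Delta$, $|(L_0-\lambda)u|\le\sigma$ and $|L_1u|\le\sigma$. Therefore

$$|L_1L_0^ku|\le2\Delta|(L_0^k-\lambda^k)u|+\lambda^k\sigma\le(k+1)(2\Delta)^k\sigma.$$

It follows that $1=|K^{-1}Ku|\le n^2(2\Delta)^{n^2}\sigma$. Apply Theorem 1. ∎

### C. Proof of Theorem 3, part 1

We use the main theorem of Jeronimo, Perrucci and Tsigaridas [11]. Let a subset of $\mathbb R^r$, $r\ge2$, be defined by $m$ polynomial equations and weak inequalities, and let $G$ be another polynomial. Suppose all of them have degree at most an even number $d$ and integer coefficients of modulus at most $H$. Then the minimum of $G$ on any compact connected component of the set is zero or has modulus at least

$$\big(2^{4-r/2}\max\{H,2r+2m\}\,d^r\big)^{-r2^rd^r}.$$

We may take $\Delta=N$, and by Theorem 1 we may assume $n\ge2$. Use as variables $\cos\theta_j^0$ and $\sin\theta_j^0$ for all $j$, the entries of $u$ on $\mathcal U$, and $\lambda$. Impose the unit circle equations, $\cos\theta_1^0=1$, the power flow equations multiplied by four, $|u|^2=1$, and $0\le\lambda\le2N$.

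The Jacobian of the power flow equations at the operating point is $L$, whose kernel consists of the constant vectors. Once the first angle is fixed, the operating point is therefore isolated. Its product with the unit sphere and $[0,2N]$ is a compact connected component.

On this component, $G=|(L-\lambda)u|^2$ has minimum $\sigma^2>0$. Here $d=6$, $r\le3N$ and $m,H\le N^{O(1)}$. Hence $\sigma\ge2^{-2^{O(N)}}$, and Theorem 1 applies. ∎

### D. Proof of Theorem 4, part 1

Let $M'$ be the perturbed inertia matrix, which satisfies A0 with $2\Delta$. Fix $j\in\mathcal U$ and condition on all $\delta_i$ with $i\ne j$. Let $o$ be a damped bus nearest to $j$.

In the submatrix of $L-\lambda M'$ indexed by $\mathcal U$, replace row $j$ by the corresponding part of row $o$. Call the determinant $\psi(\lambda)$. It has degree at most $n-1$ and does not involve $M_j'$.

In the permutation expansion of $\psi$, the terms of highest degree consist of a shortest path from $o$ to $j$ and diagonal entries at all remaining buses. These terms have the same sign. By A0, the leading coefficient has modulus at least $2^{-n}$.

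Let $0<\eta\le1$ and $s=(N\Delta)^{-c_1n}\eta^{n-1}$, where $c_1$ is a large absolute constant. Call a value of $M_j'$ *bad* if there are a real $\lambda$ and a unit vector $u$ supported on $\mathcal U$ with

$$|u_j|\ge n^{-1/2},\qquad|(L-\lambda M')u|\le s.$$

Such a $\lambda$ is within $s$ of $u^TLu/u^TM'u$, so $1\lesssim\lambda\lesssim1$ by (3). The matrix defining $\psi(\lambda)$ then has norm $\lesssim1$ and a singular value at most $s$. Hence

$$|\psi(\lambda)|\le(N\Delta)^{O(n)}s<2^{-n}\eta^{n-1},$$

and $\lambda$ lies within $\eta$ of a complex root of $\psi$.

Consider two bad values $M_j'$ and $M_j''$, with witnesses $(u,\lambda)$ and $(\tilde u,\tilde\lambda)$ near the same root. By symmetry of $L$,

$$\tilde u^T(L-\lambda M')u-u^T(L-\tilde\lambda M'')\tilde u=(\tilde\lambda-\lambda)u^TM'\tilde u+\tilde\lambda(M_j''-M_j')u_j\tilde u_j.$$

The left side has modulus at most $2s\le2\eta$, and $|\tilde\lambda-\lambda|\le2\eta$. Thus $|M_j''-M_j'|\lesssim\eta$. There are fewer than $n$ roots, so $M_j'$ is bad with probability $\lesssim\eta/\rho$.

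If $\sigma\le s$, then $M_j'$ is bad for some $j$. Take a union bound and choose $\eta=\varepsilon\rho(N\Delta)^{-c_2}$ with $c_2$ large. Then $\sigma>s$ with probability at least $1-\varepsilon$, and Theorem 1 gives the result. ∎

### E. Proof of Theorem 5

The derivative of $|\omega|^2+P^TB^{-1}P$ is at most $2A|\omega|$, so $|\omega(t)|\le At$.

Let $(u,\lambda)$ attain $\sigma$, so that $\lambda=u^TLu$. Put $r=(L-\lambda)u$ and choose $j$ with $|u_j|\ge n^{-1/2}$. Since $u$ vanishes on $\mathcal R$, the function $q=u^T\omega$ satisfies

$$\ddot q+\lambda q=-r^T\omega,\qquad q(0)=0,\quad\dot q(0)=u_j.$$

Hence $|\sqrt\lambda\,q(t)-u_j\sin(\sqrt\lambda t)|\le\sigma At^2/2$. Whenever $|\sin(\sqrt\lambda t)|=1$ we have $\sqrt\lambda t\ge1$, and so

$$\sqrt{\lambda\,\omega^TL\omega}\ \ge\ |u^TL\omega|\ \ge\ \lambda|q|-\sigma At\ \ge\ \sqrt\lambda\,\big(n^{-1/2}-2\sigma At^2\big).$$

In the stated range of times, this gives $\omega^TL\omega\ge1/(4n)$. By (3), these instants are spaced $\pi/\sqrt\lambda<5N$ apart. ∎

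## V. Case studies

### A. A comb of tuned absorbers

We prove Theorem 2, part 2. A leaf acts as a tuned vibration absorber: it blocks oscillations at its own frequency. We build a mode exponentially close to that frequency and pass it through linearly many leaves, each of which attenuates it exponentially. Pairing a tiny number with a zero of high order is also the idea behind Mignotte's polynomials [12].

A *branch* $X$ is a rooted tree of passive buses, together with a line of parameter $w$ from its root $r$ to an outside bus. Let $L_X$ be the principal submatrix of the Laplacian on $X$, and define the rational function

$$y_X(\lambda)=w-w^2\big[(L_X-\lambda)^{-1}\big]_{rr}.$$

Call $X$ *visible* if no eigenvector of $L_X$ vanishes at $r$. In that case the poles of $y_X$ are exactly the eigenvalues of $L_X$.

Write $X=[X_1,\dots,X_m]_w$ for the branch whose root has the child branches $X_1,\dots,X_m$. We omit the subscript when $w=1$. A Schur complement gives

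$$y_X=w-\frac{w^2}{w-\lambda+\sum_iy_{X_i}}. \tag{8}$$

**Lemma 1.** Suppose the $X_i$ are visible and no two of the $y_{X_i}$ share a pole. Then $X$ is visible, and $y_X=w$ at each pole of each $y_{X_i}$.

*Proof:* Consider an eigenvector of $L_X$ that vanishes at the root. On each child it is zero or an eigenvector, so it is nonzero on exactly one child. The equation at the root makes it vanish at that child's root, which contradicts visibility. The second assertion follows from (8). ∎

**Lemma 2.** Let $\lambda_0\ge1$, and let $W$ be visible with $16\lambda_0^2\le Y:=y_W(\lambda_0)<\infty$. Define the leaf $\ell=[\,]_{\lambda_0}$ and the branches

$$Q_1=[\ell,W],\qquad Q_{i+1}=[\ell,Q_i].$$

Then $Q_k$ is visible. Moreover, $L_{Q_k}$ has a unit eigenvector with eigenvalue at least $7/8$ whose root entry has modulus at most $(4/Y)^{k-1}$.

*Proof:* The only pole of $y_\ell$ is $\lambda_0$. By Lemma 1 and induction, $Q_i$ is visible and $y_{Q_i}(\lambda_0)=1$. In particular, $\lambda_0$ is not an eigenvalue of $L_{Q_k}$.

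Let $r_i$ be the root of $Q_i$ inside $Q_k$. Let $r$ and $w$ be the root and outgoing line parameter of $W$. Define a test vector $\xi$ as follows:

- on $W$, it equals $w(L_W-\lambda_0)^{-1}e_r$;
- at $r_1$, it equals $1$;
- at the leaf $\ell$ attached to $r_1$, it equals $(1+Y)/\lambda_0$;
- elsewhere, it is zero.

The only nonzero entries of $(L_{Q_k}-\lambda_0)\xi$ are $-\lambda_0$ at that leaf and, if $k\ge2$, $-1$ at $r_2$. Since $|\xi|\ge Y/\lambda_0$, there is an eigenvalue $\lambda$ with

$$0<|\lambda-\lambda_0|\le2\lambda_0^2/Y\le1/8.$$

Let $u_i$ be the entry at $r_i$ of a corresponding unit eigenvector, and put $u_{k+1}=0$. Eliminating the leaves gives

$$Zu_i=u_{i-1}+u_{i+1}\quad(2\le i\le k),\qquad Z=2+\lambda_0-\lambda-\frac{\lambda_0^2}{\lambda_0-\lambda}.$$

Here $|Z|-1\ge Y/2-4\ge Y/4$. Downward induction from $i=k$ gives $|u_{i-1}|\ge(Y/4)|u_i|$. Since $|u_1|\le1$, the lemma follows. ∎

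It remains to find small visible branches for which $Y$ is finite and exponentially large.

*Integer lines.* For $\Delta\ge6$, let $b=\lfloor\Delta/2\rfloor-1$ and $\lambda_0=b+1$. Use the alternating path

$$W_1=[\,]_b,\qquad W_{a+1}=[[W_a]]_b,$$

which is the chain of Su, Schrieffer and Heeger [13]. It has $2a-1$ buses and is visible by Lemma 1. Induction with (8) gives

$$y_{W_a}(\lambda_0)=b+b^{2a}.$$

Take $W=W_a$ and $k=a=\lfloor n/4\rfloor$. For $a\ge4$, Lemma 2 applies. The branch $Q_k$ has fewer than $n$ buses and weighted degree at most $2b+2\le\Delta$. Its root entry satisfies

$$|u_k|\le b^{-2(a-1)^2}\le\Delta^{-\Omega(n^2)}.$$

*Identical lines.* For $3\le\Delta\le5$, take $\lambda_0=1$ and all line parameters equal to one. At $\lambda=1$, formula (8) reads $y_X=1-1/\sum_iy_{X_i}$. With $F_i$ denoting the Fibonacci numbers, we obtain the following branches.

| Branch | Buses | $y(1)$ |
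|---|---|---|
| $X_1=[\ell]$ | $2$ | $1$ |
| $X_2=[\ell,X_1]$ | $4$ | $1$ |
| $X_3=[X_1,X_2]$ | $7$ | $1/2$ |
| $X_4=[[X_3]]$ | $9$ | $2$ |
| $H_1=[X_4]$ | $10$ | $1/2$ |
| $H_a=[X_4,H_{a-1}]$ | $10a$ | $F_{2a}/F_{2a+1}$ |
| $W=[H_a,[H_a]]$ | $20a+2$ | $1+F_{2a}F_{2a+1}$ |

The last entry uses Cassini's identity:

$$\frac{F_{2a}}{F_{2a+1}}-\frac{F_{2a-1}}{F_{2a}}=-\frac1{F_{2a}F_{2a+1}}.$$

Whenever two children are joined in the table, the first is a copy of a child of the second. By Lemma 1 they share no pole, so every branch is visible.

We have $Y\ge4^a/2$. Take $a=\lfloor(n-2)/40\rfloor\ge3$ and $k=10a$. Then $Q_k$ has $40a+2\le n$ buses and maximum degree three, and

$$|u_k|\le(8\cdot4^{-a})^{10a-1}=2^{-20a^2+O(a)}. \tag{9}$$

*Completing the tree.* In either case, attach $Q_k$ to the end of a path of unit lines. Make the first buses of the path passive, until there are $n$ passive buses in total, and make the remaining $N-n$ buses damped.

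By Lemma 1 the passive buses form a visible branch. An eigenvector of $L$ supported on it would vanish at its root, by the equation at the first damped bus. Hence $\sigma>0$ and $\tau<\infty$.

Extend the eigenvector of Lemma 2 by zero. Its residual for $L$ has norm $|u_k|$. Thus $\sigma\le|u_k|$, and (6) gives $\tau\ge1/(3|u_k|)$. ∎

**Corollary 1.** For $N=80a+5$ with $a\ge3$, some unweighted tree with $N$ vertices and maximum degree three has two distinct Laplacian eigenvalues at distance at most $2^{-N^2/320+O(N)}$.

*Proof:* Attach two copies of the unweighted branch $Q_k$ to one central vertex. Let $(u,\lambda)$ be the eigenpair from Lemma 2. The vector $(u,0,-u)$ is a Laplacian eigenvector with eigenvalue $\lambda$. Testing with $(u,0,u)$ gives a symmetric eigenvector $(\xi,\xi_0,\xi)$ whose eigenvalue $\lambda'$ satisfies $|\lambda'-\lambda|\le\sqrt2|u_k|$.

Suppose $\lambda'=\lambda$. Then $(L_{Q_k}-\lambda)\xi=\xi_0e_{r_k}$. Multiplying by $u^T$ gives $\xi_0=0$, since $u_k\ne0$. The central equation now gives $\xi_{r_k}=0$, and visibility forces $\xi=0$, a contradiction. The bound follows from (9). ∎

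The order $N^2$ is optimal. The distinct eigenvalues lie in $[0,6]$ and are the roots of a monic integer polynomial with nonzero discriminant, so every gap is at least $6^{-N^2/2}$.

### B. A cascade of bridges

We prove Theorem 3, part 2. Repeated squaring is a standard source of doubly exponentially small numbers. Here the nominal power flow performs the squaring.

Let $N=4K$. Stage $k\in\{1,\dots,K\}$ has buses $p_k^\pm$ and $q_k^\pm$, with each $p$ bus joined to both $q$ buses. For $k<K$, join $q_k^+$ to $p_{k+1}^+$ and $q_k^-$ to $p_{k+1}^-$. The passive buses are $q_K^\pm$. We seek nominal angles $\pm\beta_k$ at $p_k^\pm$ and $\pm\gamma_k$ at $q_k^\pm$.

Fix $\kappa\in[\sqrt2,2]^K$, and define $\beta_1\in(0,1/4)$ by $\kappa_1\sin\beta_1=1/4$. Given $\beta_k\in(0,1/4)$ with $k<K$, put

$$\gamma(\beta)=\beta+\arcsin\big(\tfrac12+\kappa_{k+1}\sin\beta\big),\qquad0\le\beta\le\tfrac1{16}.$$

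This function is increasing, with values in $[\pi/6,\pi/4]$. Consider the equation

$$2\sin\gamma(\beta)\cos\beta_k+\kappa_{k+1}\sin\beta=1. \tag{10}$$

Its left side is strictly increasing in $\beta$. At $\beta=0$ it equals $\cos\beta_k<1$. At $\beta=\beta_k^2$ it is at least $\cos\beta_k+\sin(\beta_k^2)>1$. Hence (10) has a unique root $\beta_{k+1}$, and

$$0<\beta_{k+1}<\beta_k^2. \tag{11}$$

Set $\gamma_k=\gamma(\beta_{k+1})$. Finally, define $\gamma_K\in[\pi/6,\pi/4]$ by $2\sin\gamma_K\cos\beta_K=1$.

The map $\kappa\mapsto(2\cos\gamma_k)_k$ sends $[\sqrt2,2]^K$ continuously into itself. By Brouwer's theorem it has a fixed point. At that point the nominal injections are

$$\begin{aligned}
p_1^+:&\quad2\sin\beta_1\cos\gamma_1=\tfrac14,\\
q_k^+\ (k<K):&\quad2\sin\gamma_k\cos\beta_k+\sin(\gamma_k-\beta_{k+1})=\tfrac32,\\
p_{k+1}^+\ (k<K):&\quad2\sin\beta_{k+1}\cos\gamma_{k+1}-\sin(\gamma_k-\beta_{k+1})=-\tfrac12,\\
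q_K^+:&\quad2\sin\gamma_K\cos\beta_K=1.
\end{aligned}$$

The buses with superscript $-$ have the opposite injections. Every line angle is at most $\pi/4+1/4<\pi/3$ in modulus, so the network is uniform. By (11), $0<\beta_K\le2^{-2^K}$.

By (2), the lines from $q_K^\pm$ to $p_K^\pm$ have the parameter matrix

$$\begin{bmatrix}\cos(\gamma_K-\beta_K)&\cos(\gamma_K+\beta_K)\\ \cos(\gamma_K+\beta_K)&\cos(\gamma_K-\beta_K)\end{bmatrix}.$$

Its smaller singular value is $2\sin\gamma_K\sin\beta_K=\tan\beta_K$. The passive block of $L$ is $\lambda I$, where $\lambda=2\cos\gamma_K\cos\beta_K\ge1$. Therefore

$$0<\sigma=\tan\beta_K\le2^{1-2^K}.$$

Theorem 1 gives $\tau<\infty$, and (6) gives $\tau\ge2^{2^K}/4$. ∎

### C. A network that resists perturbation of its inertias

We prove Theorem 4, part 2. Take the complete graph on buses $1,\dots,N$, where $N=n+1$. Only bus 1 is damped. Let

$$B_{ik}=\min\{i,k\},\qquad M_i=\sum_{k=1}^N\min\{i,k,n\}.$$

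Then $(M-L)_{ik}=\min\{i,k,n\}$. Its last two columns agree, so $1$ is an eigenvalue of the pencil $(L,M)$.

Since $N\le M_i\le N^2$, the perturbed inertias satisfy $M\le M'\le(1+\rho/N)M$. By the min-max principle, there are $u$ and $\lambda$ with

$$Lu=\lambda M'u,\qquad u^TM'u=1,\qquad1-\rho/N\le\lambda\le1.$$

Put $w=(M-L)u=(M-\lambda M')u$ and $w_0=0$. The second expression gives $|w_i|\le N\rho|u_i|$. Taking second differences in the first gives

$$u_i=2w_i-w_{i-1}-w_{i+1},\qquad1\le i\le n-1.$$

Thus $m_i=\max_{k\le i}|u_k|$ satisfies $m_i\le4N\rho\,m_{i+1}$ for $i<n$. Since $m_n\le1$, we get $|u_1|\le(4N\rho)^{n-1}$.

Start the perturbed system at $z(0)=(M')^{1/2}u$ and put $\zeta=z(0)^Tz$. By (4), $\dot\zeta=\mathbf i\sqrt\lambda\,\zeta-u_1f_1$. The Cauchy–Schwarz inequality and (5) give

$$E(t)\ge|\zeta(t)|\ge1-|u_1|\sqrt{\alpha t/2}.$$

Hence $\tau\ge1/(2\alpha u_1^2)\ge(4N\rho)^{-2(n-1)}/(2\alpha)$. ∎

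## VI. Conclusion

We determined how slowly the primal-dual algorithm of [1] can converge when some buses are passive. One passive bus costs only a polynomial factor. With unit inertias and integer line parameters, $n$ passive buses can cost $\Delta^{\Theta(n^2)}$. At a loaded operating point, two can cost doubly exponential time. Random perturbation of the inertias replaces these bounds by a power of $1/\rho$, with the exact worst-case exponent $2(n-1)$.

The leading constants in the exponents of Theorems 2 and 3 remain open. Our doubly exponential example uses cycles, and we do not know whether a loaded radial network can be as slow. It would also be useful to find the corresponding bounds for sinusoidal power flow dynamics, where nonlinear coupling may drain modes that the linearization almost hides.
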